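\documentclass[twocolumn]{autart}

\usepackage{amsmath,amssymb}
\usepackage[sort]{natbib}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\Tc}{T_{\text{c}}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}

\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Problem}{Problem}

\newenvironment{Proof}{\noindent{\em Proof:\/}}{\hfill $\Box$\par}

\begin{document}

\begin{frontmatter}

\title{Rate assignment by distinct coupling gains for distributed observers over jointly connected undirected networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Luenberger-type distributed observer for a neutrally stable system is known to converge exponentially over jointly connected switching networks, whether or not its coupling gains are identical.
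This paper determines what is gained by making them distinct.
We consider undirected networks whose links are drawn from a given graph, with dwell time $\tau$ and a connectivity requirement on windows of length at most $\Tc$, where $\Tc\ge 3\tau$.
The system matrix is assumed to commute with the weighting matrices of the observer, which can be arranged for every diagonalizable system, stable or not.
First, the worst-case convergence rate can be made arbitrarily large if and only if the agents admit a certain ranking.
If $\ell$ is the least number of levels in such a ranking, then $\ell$ distinct gain values are necessary and sufficient for a large rate $\lambda$, and the least possible value of the largest gain is of order $\lambda\ee^{2(\ell-1)\Tc\lambda}$.
The integer $\ell$ generalizes the tree-depth of a graph, and it equals one exactly when any two adjacent agents are jointly observable.
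Second, suppose the system is diagonalizable, the links of one fixed connected graph recur in every window, and the design coordinates may also be chosen.
Then every rate is attainable if and only if some agent and its neighbors in that graph are jointly observable.
The network need not be connected at any instant.
\end{abstract}

\end{frontmatter}

\section{Introduction}
In distributed state estimation, each agent of a network measures part of the output of a plant and must reconstruct the whole state by communicating with its neighbors.
Over static networks, the problem was solved by, among others, \cite{ParkMartins17}, \cite{WangMorse18}, and \cite{MitraSundaram18}.
The Luenberger-type local observers of \cite{Han19} and \cite{Kim20} are especially simple, and their convergence rate can be raised at will by enlarging the gains.
The same is true over switching networks that are strongly connected at all times \citep{WangLiu20}.

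Over jointly connected networks, \cite{Zhang21} proved asymptotic convergence of the observer of \cite{Kim20} for neutrally stable plants and identical coupling gains.
\cite{LiuHuang22} proved that the convergence is exponential and that each agent may have a gain of its own.
They presented the latter as added design freedom, but did not examine whether it can improve the observer.
Unstable plants were later treated by fast switching or averaging arguments \citep{Yang23,WangGuay23} and, in the leader-following setting, by \cite{Chen26}.
They can also be treated by observers of a different structure, in which the agents listen only to designated parents \citep{MitraSundaram18}, exchange the ages of their estimates \citep{Mitra20}, or transform the network \citep{Xu24}.
For the observer of \cite{Kim20} itself, the strongest result on rate assignment that we know of is due to \cite{Koo26}.
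Assuming that the system matrix commutes with the weighting matrices, they showed that large gains give any prescribed rate if the network, which may be directed, is strongly connected for a fixed positive time in every window.
They also noted that large gains do not suffice in general under joint connectivity alone.

The objective of this paper is to find out whether distinct gains can do what large gains cannot, and how many distinct gains it takes.
For undirected networks, under the same commutativity assumption and for windows that may last three dwell times or more, Theorem \ref{Thm-main} answers both questions in terms of one integer $\ell$.
It is easiest to describe when the plant has distinct eigenvalues and every link recurs in every window.
Rank the agents so that each connected group that is not jointly observable has a unique lowest member, and each agent without a lower neighbor is jointly observable with its neighbors.
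Then $\ell$ is the least number of ranks needed.
If there is no such ranking, the worst-case rate is bounded over all gains.
Otherwise, a large rate $\lambda$ can be guaranteed with $\ell$ distinct gain values and no fewer, and the least possible value of the largest gain is $\lambda\ee^{2(\ell-1)\Tc\lambda}$ up to constant factors, where $\Tc$ bounds the length of the windows.
Theorem \ref{Thm-hub} reduces rate assignability to a rank test for all diagonalizable plants, provided that a fixed connected graph recurs and the design coordinates are free.
Theorem \ref{Thm-periodic} gives a similar test for a single periodic network when the weighting matrices also commute with each other.

The mechanism is as follows.
When a group of agents is connected under large gains, the errors that none of them can observe settle at an average weighted by the reciprocals of the gains, as in weighted-average consensus \citep{Olfati04}.
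If the gains are comparable, an agent that has just been corrected takes back a fixed share of the error of another agent, however large the gains are.
If the gains are far apart, the group copies the member with the smallest gain, so undirected links act in one direction.
We show that this separation is also necessary for a large worst-case rate, and we determine how much of it is needed.

\medskip\noindent
\emph{Notation.}
$\|\cdot\|$ is the Euclidean norm or its induced norm, $\otimes$ is the Kronecker product, and $\ee$ is Euler's number.
All projectors are orthogonal.
For gains $\gamma_{1},\ldots,\gamma_{N}>0$, the smallest and the largest are $\gamma_{\min}$ and $\gamma_{\max}$.
Graph notation is collected in Appendix A.

\section{Problem Formulation}
Consider a plant measured by $N\ge 2$ agents:
\begin{equation}\label{eq-plant}
\dot{x}=Ax,\qquad y_{i}=C_{i}x,\qquad i\in\mathcal{V}:=\{1,\ldots,N\}
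\end{equation}
where $x\in\RR^{n}$.
Let $\cU_{i}$ be the unobservable subspace of $(C_{i},A)$ and $M_{i}$ the projector onto it.
For a nonempty $K\subseteq\mathcal{V}$, let $\cU_{K}=\bigcap_{i\in K}\cU_{i}$, with projector $M_{K}$.
The agents in $K$ are \emph{jointly observable} if $\cU_{K}=\{0\}$.
To exclude a trivial case, we suppose throughout that some $\cU_{i}$ is nonzero.

Let the columns of $D_{i}$ be an orthonormal basis of $\cU_{i}^{\perp}$.
Then the pair $(C_{i\text{o}},A_{i\text{o}}):=(C_{i}D_{i},D_{i}^{T}AD_{i})$ is observable.
The local observers of \cite{Kim20} and \cite{LiuHuang22} are
\begin{align}\label{eq-observer}
\dot{\hat{x}}_{i}&=A\hat{x}_{i}+D_{i}L_{i\text{o}}(y_{i}-C_{i}\hat{x}_{i})\notag\\
&\qquad+\gamma_{i}M_{i}\sum_{j=1}^{N}a_{ij}(t)(\hat{x}_{j}-\hat{x}_{i})
\end{align}
where $L_{i\text{o}}$ is an injection matrix and $\gamma_{i}>0$ is the coupling gain.

The possible links form a connected undirected graph $\cG$ on $\mathcal{V}$, with weights $a_{ij}=a_{ji}>0$ on its links and $a_{ij}=0$ otherwise.
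Let $\cG_{p}$, $p\in\mathcal{P}$, be all the spanning subgraphs of $\cG$.
For a switching signal $\sigma:[0,\infty)\to\mathcal{P}$, we set $a_{ij}(t)=a_{ij}$ if $\{i,j\}$ is a link of $\cG_{\sigma(t)}$, and $a_{ij}(t)=0$ otherwise.

Fix $\tau,\Tc>0$ and a nonempty family $\mathbb{B}$ of connected spanning subgraphs of $\cG$, called \emph{backbones}.
A \emph{window} is a list of graphs $\cG_{p_{1}},\ldots,\cG_{p_{q}}$, held in turn for durations $d_{1},\ldots,d_{q}\ge\tau$, such that the union of the graphs contains a backbone and the length $d_{1}+\cdots+d_{q}$ is at most $\Tc$.
Thus $q\le\bar{q}:=\lfloor\Tc/\tau\rfloor$.
Let $\mathcal{S}$ be the set of all signals obtained by concatenating windows.
As in \cite{LiuHuang22}, consecutive graphs may coincide.

\begin{Remark}
If $\mathbb{B}$ consists of all spanning trees of $\cG$, then $\mathcal{S}$ is the set of all signals on $\cG$ that satisfy the joint connectivity condition of \cite{LiuHuang22} with constants $\tau$ and $\Tc$.
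The choice $\mathbb{B}=\{\cG\}$ models intermittent failures in which every link works at least once per window.
The two choices coincide when $\cG$ is a tree.
\end{Remark}

Let $e_{i}=\hat{x}_{i}-x$ and $e=\text{col}(e_{1},\ldots,e_{N})$.
We say that the gains \emph{achieve the rate} $\lambda>0$ if, for some matrices $L_{i\text{o}}$ and some $c>0$, all solutions under all $\sigma\in\mathcal{S}$ satisfy
\begin{equation}\label{eq-rate}
\|e(t)\|\le c\,\ee^{-\lambda t}\|e(0)\|,\qquad t\ge 0.
\end{equation}

\begin{Problem}\label{Problem}
Determine when every rate can be achieved.
When it can, determine how many distinct values the gains must take, and how large they must be, to achieve a large rate $\lambda$.
\end{Problem}

We study Problem \ref{Problem} under two assumptions.

\begin{Assumption}\label{Ass-commute}
$AM_{i}=M_{i}A$ for all $i\in\mathcal{V}$.
\end{Assumption}

\begin{Assumption}\label{Ass-window}
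$\Tc\ge 3\tau$.
\end{Assumption}

\begin{Remark}\label{Remark-P}
Assumption \ref{Ass-commute} is the one used by \cite{Koo26}.
It holds if $A$ is normal, since the orthogonal complement of an invariant subspace is then invariant.
If $A$ is diagonalizable over the complex numbers, there is a real matrix $P$ such that $P^{-1}AP$ is normal, and \eqref{eq-observer} can be designed in the coordinates $P^{-1}x$.
We call such a $P$ \emph{normalizing}.
For neutrally stable $A$, this is the design procedure of \cite{LiuHuang22}.
\end{Remark}

\section{Main results}
Call a nonempty set $K\subseteq\mathcal{V}$ \emph{blind} if it is connected in $\cG$ and $\cU_{K}\ne\{0\}$.
A \emph{ranking} is a function $h:\mathcal{V}\to\{0,1,2,\ldots\}$ that attains its minimum over each blind set at exactly one agent.
That agent is the \emph{anchor} of the set.
Let $K_{p}(i)$ be the component of $\cG_{p}$ containing $i$, and put
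\begin{equation*}
\bar{M}_{p,i}=
\begin{cases}
M_{K_{p}(i)}, & K_{p}(i)\text{ is blind with anchor }i\\
\mathbf{0}, & \text{otherwise.}
\end{cases}
\end{equation*}
The ranking is \emph{admissible} if, for every window and every $i\in\mathcal{V}$,
\begin{equation}\label{eq-admissible}
\bar{M}_{p_{q},i}\cdots\bar{M}_{p_{1},i}=\mathbf{0}.
\end{equation}
The \emph{depth} $\ell$ is the least number of distinct values of an admissible ranking, with $\ell=\infty$ if there is none.
Only the order of the ranks matters, so a finite depth is attained by a ranking with values $0,\ldots,\ell-1$.

Our first lemma makes \eqref{eq-admissible} explicit.
Given a backbone $\cB$, agent $i$ is a \emph{local minimum} on $\cB$ if $h(j)\ge h(i)$ for all $j\in\cN_{i}(\cB)$.
It is a \emph{hub} of $\cB$ if the agents in $\{i\}\cup\cN_{i}(\cB)$ are jointly observable.
Let $\cZ_{ij}$ be the smallest subspace that contains $\cU_{\{i,j\}}$ and is invariant under $M_{K}$ for every blind set $K$ with anchor $i$.

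\begin{Lemma}\label{Lemma-explicit}
Under Assumption \ref{Ass-window}, consider the following statements about a ranking:
\begin{enumerate}
\item[(a)] $\bigcap_{j\in\cN_{i}(\cB)}\cZ_{ij}=\{0\}$ for every backbone $\cB$ and every local minimum $i$ on $\cB$;
\item[(b)] the ranking is admissible;
\item[(c)] on every backbone, every local minimum is a hub.
\end{enumerate}
Then (a) implies (b), and (b) implies (c).
If $M_{1},\ldots,M_{N}$ commute with each other, all three are equivalent.
If $\Tc\ge nN\tau$, then (a) and (b) are equivalent.
\end{Lemma}

\begin{Proof}
Suppose the product in \eqref{eq-admissible} is nonzero, and let $\cB$ be a backbone contained in the union of the window.
Every $K_{p_{s}}(i)$ is blind with anchor $i$, and each $j\in\cN_{i}(\cB)$ belongs to one of these sets.
Hence $i$ is a local minimum on $\cB$.
For each such $j$, one factor maps into $\cU_{\{i,j\}}$ and the later factors preserve $\cZ_{ij}$.
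So the range of the product lies in all these $\cZ_{ij}$, and (a) fails.

Next, suppose a local minimum $i$ on $\cB$ is not a hub.
Then $K=\{i\}\cup\cN_{i}(\cB)$ is blind with anchor $i$.
For the window $\cG[K],\cG^{-i}$, the product in \eqref{eq-admissible} is $M_{i}M_{K}=M_{K}\ne\mathbf{0}$, so (b) fails.
If the $M_{i}$ commute, then $\cZ_{ij}=\cU_{\{i,j\}}$, so (a) and (c) coincide.

Finally, let $\Tc\ge nN\tau$, and suppose the intersection $\cZ$ in (a) is nonzero for some $\cB$ and $i$.
For each $j\in\cN_{i}(\cB)$, the set $\{i,j\}$ is then blind with anchor $i$.
By a word we mean a possibly empty product of matrices $M_{K}$ with $K$ blind and anchored at $i$.
Fix $j\in\cN_{i}(\cB)$ and $0\ne z\in\cZ$.
The span $\mathcal{X}$ of the images of $z$ under all words is invariant under words, and words of length at most $n-1$ suffice to span it.
As the $M_{K}$ are symmetric, $\mathcal{X}^{\perp}$ is invariant too.
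It cannot contain $\cU_{\{i,j\}}$, because it would then contain $\cZ_{ij}$ and hence $z$.
Thus some word of length at most $n$, with leftmost factor $M_{\{i,j\}}$, maps $z$ to a nonzero vector, which again lies in $\cZ$.
Doing this for each $j$ in turn gives a nonzero word of length at most $n(N-1)$ in which every $M_{\{i,j\}}$, $j\in\cN_{i}(\cB)$, occurs.
The corresponding graphs $\cG[K]$, followed by $\cG^{-i}$ and each held for time $\tau$, form a window that violates \eqref{eq-admissible}.
\end{Proof}

\begin{Remark}\label{Remark-simple}
Under Assumption \ref{Ass-commute}, the $M_{i}$ commute with each other whenever $A$ has distinct eigenvalues, since they are then polynomials in $A$.
\end{Remark}

We now turn to the error dynamics.
Let $\mathcal{W}=\cU_{1}\times\cdots\times\cU_{N}$.
On $\mathcal{W}$, define the operators $\Gamma$ and $H_{p}$ by
\begin{equation*}
(\Gamma z)_{i}=\gamma_{i}z_{i},\qquad
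(H_{p}z)_{i}=M_{i}\!\!\sum_{j\in\cN_{i}(\cG_{p})}\!\!a_{ij}(z_{i}-z_{j}).
\end{equation*}
The operator $H_{p}$ is symmetric, and $z^{T}H_{p}z$ is the sum of $a_{ij}\|z_{i}-z_{j}\|^{2}$ over the links of $\cG_{p}$.
Let $\mu$ be the smallest positive number that is an eigenvalue of some $H_{p}$.
Put $S_{p}=\Gamma^{1/2}H_{p}\Gamma^{1/2}$, and associate with each window the operator
\begin{equation*}
\Psi=\ee^{-d_{q}S_{p_{q}}}\cdots\ee^{-d_{1}S_{p_{1}}}.
\end{equation*}
Let $\alpha=\frac{1}{2}\|A+A^{T}\|$, so that $\|\ee^{\pm At}\|\le\ee^{\alpha t}$ for $t\ge 0$.
For $v\in\cU_{i}$, let $E_{i}v\in\mathcal{W}$ have $v$ in position $i$ and zeros elsewhere.

\begin{Lemma}\label{Lemma-window}
Under Assumption \ref{Ass-commute}, let $\lambda>0$.
\begin{enumerate}
\item[(i)] There exist $L_{i\text{o}}$ and $c$ such that \eqref{eq-rate} holds for every signal made of windows with $\|\Psi\|\le\ee^{-(\lambda+\alpha)\Tc}$.
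\item[(ii)] If the gains achieve the rate $\lambda$, then every window of length $\Tc$ satisfies $\|\Psi\|\le\ee^{-(\lambda-\alpha)\Tc}$.
\end{enumerate}
\end{Lemma}

\begin{Proof}
Write $e_{i}=D_{i}\xi_{i}+\zeta_{i}$ with $\zeta_{i}=M_{i}e_{i}$. Then
\begin{align}\label{eq-error}
\dot{\xi}_{i}&=(A_{i\text{o}}-L_{i\text{o}}C_{i\text{o}})\xi_{i}\notag\\
\dot{\zeta}_{i}&=A\zeta_{i}-(\Gamma H_{\sigma(t)}\zeta)_{i}+\gamma_{i}M_{i}\sum_{j=1}^{N}a_{ij}(t)D_{j}\xi_{j}.
\end{align}
By Assumption \ref{Ass-commute}, $I_{N}\otimes A$ commutes with $\Gamma$ and $H_{p}$ on $\mathcal{W}$.
As in \cite{LiuHuang22} and \cite{Koo26}, we use this to remove $A$.
If $\xi=0$, then $\eta=\Gamma^{-1/2}(I_{N}\otimes\ee^{-At})\zeta$ satisfies
\begin{equation}\label{eq-eta}
\dot{\eta}=-S_{\sigma(t)}\eta.
\end{equation}

(i) The norm of $\eta$ is nonincreasing, and an interval $[s,t]$ contains at least $(t-s)/\Tc-2$ complete windows.
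Hence the transition operator of the unforced $\zeta$-system has norm at most $c'\ee^{-\lambda(t-s)}$, with $c'$ independent of the signal.
Place the eigenvalues of each $A_{i\text{o}}-L_{i\text{o}}C_{i\text{o}}$ strictly to the left of $-\lambda$.
The variation of constants formula for \eqref{eq-error} then gives \eqref{eq-rate}.

(ii) The window read backwards is also a window, and its operator is $\Psi^{T}$.
Alternating the two gives a signal in $\mathcal{S}$ for which $\eta(2k\Tc)=(\Psi^{T}\Psi)^{k}\eta(0)$.
Take $\xi(0)=0$, and let $\eta(0)$ be an eigenvector of $\Psi^{T}\Psi$ for the eigenvalue $\|\Psi\|^{2}$.
By \eqref{eq-rate}, $\|\Psi\|^{2k}\le c''\ee^{-2k(\lambda-\alpha)\Tc}$ for some $c''$ and all $k$.
Taking $2k$th roots and letting $k\to\infty$ proves the claim.
\end{Proof}

Given a ranking and $R>1$, we call the gains \emph{$R$-separated} if $\gamma_{j}\ge R\gamma_{i}$ whenever $i$ is the anchor of a blind set and $j$ is another member of that set.

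\begin{Lemma}\label{Lemma-approx}
The projector $\Pi_{p}$ onto $\ker(S_{p})$ is block diagonal over the components $K$ of $\cG_{p}$, with blocks $uu^{T}\otimes M_{K}$, where $u\in\RR^{K}$ is the unit vector with entries
\begin{equation}\label{eq-u}
u_{i}=\Big(\gamma_{i}^{-1}\Big/\sum_{k\in K}\gamma_{k}^{-1}\Big)^{1/2},\qquad i\in K.
\end{equation}
If the gains are $R$-separated for some ranking, then every window satisfies
\begin{align}\label{eq-approx}
&\Big|\,\|\Psi\|-\max_{i\in\mathcal{V}}\|\bar{M}_{p_{q},i}\cdots\bar{M}_{p_{1},i}\|\,\Big|\notag\\
&\qquad\qquad\le\bar{q}\left(\sqrt{N/R}+\ee^{-\mu\tau\gamma_{\min}}\right).
\end{align}
\end{Lemma}

\begin{Proof}
A vector of $\mathcal{W}$ lies in $\ker(H_{p})$ if and only if it is constant on each component $K$, in which case its value there lies in $\cU_{K}$.
Since $\ker(S_{p})=\Gamma^{-1/2}\ker(H_{p})$, the formula for $\Pi_{p}$ follows.

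The positive eigenvalues of $S_{p}$ are those of $H_{p}^{1/2}\Gamma H_{p}^{1/2}$.
This operator is at least $\gamma_{\min}H_{p}$ and has the same kernel as $H_{p}$.
Therefore
\begin{equation*}
\|\ee^{-dS_{p}}-\Pi_{p}\|\le\ee^{-\mu\tau\gamma_{\min}},\qquad d\ge\tau.
\end{equation*}

Let $\bar{\Pi}_{p}=\text{block diag}\{\bar{M}_{p,1},\ldots,\bar{M}_{p,N}\}$.
On a component that is not blind, both $\Pi_{p}$ and $\bar{\Pi}_{p}$ vanish.
On a blind component $K$ with anchor $i$, their difference is $(uu^{T}-bb^{T})\otimes M_{K}$, where $b$ is the coordinate vector of $i$.
Its norm is $(1-u_{i}^{2})^{1/2}$, and
\begin{equation*}
1-u_{i}^{2}\le\sum_{j\in K\setminus\{i\}}\gamma_{i}/\gamma_{j}\le N/R.
\end{equation*}
The operators $\ee^{-dS_{p}}$ and $\bar{\Pi}_{p}$ have norm at most one.
Replacing the factors of $\Psi$ one at a time thus bounds $\|\Psi-\bar{\Pi}_{p_{q}}\cdots\bar{\Pi}_{p_{1}}\|$ by the right-hand side of \eqref{eq-approx}.
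Since $\bar{M}_{p,i}$ vanishes on $\cU_{i}^{\perp}$, the norm of $\bar{\Pi}_{p_{q}}\cdots\bar{\Pi}_{p_{1}}$ on $\mathcal{W}$ is the maximum in \eqref{eq-approx}.
\end{Proof}

The next lemma shows that a large rate forces the gains apart.
Let $\bar{a}=\max_{i}\sum_{j}a_{ij}$ and
\begin{equation*}
R_{-}=\frac{\ee^{2(\lambda-\alpha)\Tc}}{4N^{2}},\qquad
R_{+}=4N\bar{q}^{2}\,\ee^{2(\lambda+\alpha)\Tc}.
\end{equation*}

\begin{Lemma}\label{Lemma-separation}
Under Assumptions \ref{Ass-commute} and \ref{Ass-window}, there is a $\lambda_{1}$, independent of the gains, with the following property.
Suppose the gains achieve a rate $\lambda\ge\lambda_{1}$ and $\gamma_{\min}$ is the gain of an agent $k$ with $\cU_{k}\ne\{0\}$.
Then $\gamma_{\min}\ge(\lambda-\alpha)/\bar{a}$.
Moreover, in each blind set with two or more agents, the second smallest gain is at least $R_{-}$ times the smallest, where repeated values are counted separately.
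\end{Lemma}
\emph{Proof:} See Appendix B.

\begin{Theorem}\label{Thm-main}
Suppose Assumptions \ref{Ass-commute} and \ref{Ass-window} hold.
\begin{enumerate}
\item[(i)] If $h$ is an admissible ranking, then any rate $\lambda>0$ is achieved by
\begin{equation}\label{eq-design}
\gamma_{i}=\frac{(\lambda+\alpha)\Tc+\ln(2\bar{q})}{\mu\tau}\,R_{+}^{\,h(i)},\qquad i\in\mathcal{V}.
\end{equation}
\item[(ii)] There is a $\lambda_{0}$, independent of the gains, such that if the gains achieve a rate $\lambda\ge\lambda_{0}$, then $\ell<\infty$, the gains take at least $\ell$ distinct values, and
\begin{equation}\label{eq-lower}
\frac{\gamma_{\max}}{\gamma_{\min}}\ge R_{-}^{\,\ell-1},\qquad
\gamma_{\max}\ge\frac{\lambda-\alpha}{\bar{a}}\,R_{-}^{\,\ell-1}.
\end{equation}
\end{enumerate}
Thus every rate can be achieved if and only if $\ell<\infty$.
In that case, for all large $\lambda$, the least number of distinct gain values that achieve $\lambda$ is $\ell$, and the infima of $\gamma_{\max}/\gamma_{\min}$ and of $\gamma_{\max}$ over the gains that achieve $\lambda$ are, up to factors bounded above and below by positive constants independent of $\lambda$,
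\begin{equation*}
\ee^{2(\ell-1)\Tc\lambda}\qquad\text{and}\qquad\lambda\,\ee^{2(\ell-1)\Tc\lambda}.
\end{equation*}
\end{Theorem}

\begin{Proof}
(i) The gains \eqref{eq-design} are $R_{+}$-separated for $h$.
Each of $\bar{q}\sqrt{N/R_{+}}$ and $\bar{q}\,\ee^{-\mu\tau\gamma_{\min}}$ is at most $\frac{1}{2}\ee^{-(\lambda+\alpha)\Tc}$.
By \eqref{eq-admissible} and \eqref{eq-approx}, every window satisfies the condition in Part (i) of Lemma \ref{Lemma-window}.

(ii) The gain of an agent with $\cU_{i}=\{0\}$ has no effect on \eqref{eq-observer}.
Replace each such gain by the smallest gain among the remaining agents.
This does not increase $\gamma_{\max}$, $\gamma_{\max}/\gamma_{\min}$, or the number of distinct values, and Lemma \ref{Lemma-separation} now applies.
Take $\lambda_{0}\ge\lambda_{1}$ so large that $R_{-}>1$ for $\lambda\ge\lambda_{0}$, and define
\begin{equation*}
h(i)=\left\lfloor\frac{\ln(\gamma_{i}/\gamma_{\min})}{\ln R_{-}}\right\rfloor,\qquad i\in\mathcal{V}.
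\end{equation*}
If $\gamma_{j}\ge R_{-}\gamma_{i}$, then $h(j)\ge h(i)+1$.
So, by Lemma \ref{Lemma-separation}, $h$ is a ranking, the anchor of a blind set is its member with the smallest gain, and the gains are $R_{-}$-separated.

Consider any window.
Prolonging its last graph does not change the products in \eqref{eq-admissible}, so we may assume that its length is $\Tc$.
By Lemmas \ref{Lemma-window} to \ref{Lemma-separation}, each of these products has norm at most
\begin{equation*}
\ee^{-(\lambda-\alpha)\Tc}+\bar{q}\left(\sqrt{N/R_{-}}+\ee^{-\mu\tau(\lambda-\alpha)/\bar{a}}\right).
\end{equation*}
This bound does not involve the gains and tends to zero as $\lambda\to\infty$.
On the other hand, there are only finitely many products of at most $\bar{q}$ matrices $M_{K}$, so the norms of the nonzero ones have a positive minimum.
After enlarging $\lambda_{0}$, we conclude that \eqref{eq-admissible} holds.

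Hence $h$ is admissible and takes at least $\ell$ values.
Since $h(i)$ is a function of $\gamma_{i}$, so do the gains.
Moreover, $\max_{i}h(i)\ge\ell-1$, which together with $\gamma_{\min}\ge(\lambda-\alpha)/\bar{a}$ gives \eqref{eq-lower}.
The remaining assertions follow by applying Part (i) to an admissible ranking with values $0,\ldots,\ell-1$.
\end{Proof}

The depth can be identified in several cases.

\begin{Corollary}\label{Cor}
Suppose Assumptions \ref{Ass-commute} and \ref{Ass-window} hold.
\begin{enumerate}
\item[(i)] Every rate can be achieved by identical gains if and only if the two ends of each link of $\cG$ are jointly observable.
\item[(ii)] Let $(C_{1},A)$ be observable, $C_{i}=\mathbf{0}$ for $i\ne 1$, and $\mathbb{B}=\{\cG\}$.
If $\cG$ is a tree, then $\ell$ is the largest distance of an agent from agent $1$.
If agent $1$ is adjacent to all the others, then $\ell$ is the tree-depth of the graph obtained from $\cG$ by deleting agent $1$.
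\end{enumerate}
\end{Corollary}

\begin{Proof}
(i) By Theorem \ref{Thm-main}, we must decide when $\ell=1$.
A constant function is a ranking if and only if all blind sets are singletons, which is the stated condition.
It is then admissible, because in every window each agent belongs at some time to a component that is not a singleton.

(ii) The $M_{i}$ commute, and the blind sets are the connected subsets of $\mathcal{V}\setminus\{1\}$.
By Lemma \ref{Lemma-explicit}, a ranking is admissible if and only if every agent at distance two or more from agent $1$ has a neighbor of lower rank.
Let $r$ be the largest distance from agent $1$.
From an agent at distance $r$, one can pass to a lower neighbor at least $r-1$ times in succession, so $\ell\ge r$.
On a tree, each connected set has a unique member nearest to agent $1$.
So ranking each agent $i\ne 1$ by its distance minus one, with $h(1)=0$, gives $\ell=r$.
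If $r=1$, every ranking is admissible and $h(1)$ is unconstrained, so $\ell$ is the tree-depth as described in Appendix A.
\end{Proof}

\begin{Remark}
In Part (ii) of Corollary \ref{Cor}, Assumption \ref{Ass-commute} holds for every $A$.
A path with agent $1$ at one end has $\ell=N-1$.
Joining agent $1$ to all the others lowers the depth to $\lceil\log_{2}N\rceil$, and adding all remaining links raises it again to $N-1$.
Since tree-depth is NP-hard to compute \citep{Bodlaender98}, so is the exponent in Theorem \ref{Thm-main}, even for a scalar plant.
The depth also depends on the backbones.
For the same sensors on a triangle, with all spanning trees as backbones, the path $1,2,3$ forces $h(2)<h(3)$ and the path $1,3,2$ forces the opposite, so $\ell=\infty$.
\end{Remark}

When $A$ has repeated eigenvalues, the depth may also depend on the matrix $P$ of Remark \ref{Remark-P}.
For example, let $\cG$ be the path $1,2,3$, and let $A=\mathbf{0}$, $C_{1}=[1\ \ 0]$, $C_{2}=\mathbf{0}$, $C_{3}=[1\ \ 1]$, and $P=I_{2}$.
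Agents $1$ and $3$ are not hubs, so agent $2$ must be ranked lowest.
Then \eqref{eq-admissible} fails because $M_{3}M_{1}\ne\mathbf{0}$, and $\ell=\infty$.
The next result shows that, with a single backbone, such an obstruction can always be overcome by adapting $P$ to the desired rate.

\begin{Theorem}\label{Thm-hub}
Under Assumption \ref{Ass-window}, let $A$ be diagonalizable over the complex numbers and let $\mathbb{B}=\{\cB\}$.
If $\cB$ has a hub, then each rate is achieved by some normalizing matrix $P$ and some gains.
If $\cB$ has no hub, then every rate $\lambda$ achieved by any such design satisfies
\begin{equation}\label{eq-ceiling}
\lambda\le\alpha_{0}+\frac{\ln N}{2\Tc}
\end{equation}
where $\alpha_{0}$ is the largest absolute value of the real part of an eigenvalue of $A$.
\end{Theorem}

\begin{Proof}
In any normalizing coordinates, Assumption \ref{Ass-commute} holds and $\alpha=\alpha_{0}$.

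Suppose $\cB$ has no hub.
Let $i$ have the smallest gain, let $K=\{i\}\cup\cN_{i}(\cB)$, and take a unit vector $v\in\cU_{K}$.
Consider a window of length $\Tc$ made of $\cG^{-i}$ followed by $\cG_{p}=\cG[K]$.
The first factor of $\Psi$ fixes $E_{i}v$, so \eqref{eq-u} gives
\begin{equation*}
\|\Psi\|\ge\|\ee^{-d_{2}S_{p}}E_{i}v\|\ge\|\Pi_{p}E_{i}v\|=u_{i}\ge N^{-1/2}.
\end{equation*}
Part (ii) of Lemma \ref{Lemma-window} now yields \eqref{eq-ceiling}.

Suppose instead that $k$ is a hub, with $\cN_{k}(\cB)=\{j_{1},\ldots,j_{r}\}$.
We may assume that $A$ is normal.
Put $\mathcal{F}_{0}=\RR^{n}$ and $\mathcal{F}_{s}=\cU_{\{k,j_{1},\ldots,j_{s}\}}$ for $s=1,\ldots,r$, so that $\mathcal{F}_{r}=\{0\}$.
The projectors $Q_{s}$ onto $\mathcal{F}_{s-1}\cap\mathcal{F}_{s}^{\perp}$ sum to $I_{n}$ and commute with $A$.
Hence, for $\varepsilon>0$, the inverse of $X_{\varepsilon}=\sum_{s=1}^{r}\varepsilon^{s}Q_{s}$ is normalizing.
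In the coordinates $X_{\varepsilon}x$, the matrix $M_{K}$ is replaced by the projector $M_{K}^{\varepsilon}$ onto $X_{\varepsilon}\cU_{K}$.

We use the standard degeneration of a subspace along a flag.
For each $s$, choose a basis of a complement of $\cU_{K}\cap\mathcal{F}_{s}$ in $\cU_{K}\cap\mathcal{F}_{s-1}$.
Together these vectors form a basis of $\cU_{K}$.
A vector $z$ chosen at stage $s$ satisfies $\varepsilon^{-s}X_{\varepsilon}z\to Q_{s}z$ as $\varepsilon\to 0$.
The limits are linearly independent, since the kernel of $Q_{s}$ in $\mathcal{F}_{s-1}$ is $\mathcal{F}_{s}$ and the $Q_{s}$ have orthogonal ranges.
Thus $M_{K}^{\varepsilon}$ tends to the projector $M_{K}^{0}$ onto $\bigoplus_{s}Q_{s}(\cU_{K}\cap\mathcal{F}_{s-1})$, which commutes with every $Q_{s}$.
If $k,j_{s}\in K$, then $\cU_{K}\cap\mathcal{F}_{s-1}\subseteq\mathcal{F}_{s}$, so $M_{K}^{0}Q_{s}=\mathbf{0}$.

Give the agents distinct ranks $h(i)$ in order of nondecreasing distance from $k$ in $\cB$, and consider a window.
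Each agent $i\ne k$ is at some time linked to an agent of lower rank, so its product in \eqref{eq-admissible} vanishes.
For agent $k$, the product tends as $\varepsilon\to 0$ to a product of matrices $M_{K}^{0}$ in which each $j_{s}$ belongs to some $K$.
This limit annihilates the range of every $Q_{s}$ and is therefore zero.
As there are finitely many lists of at most $\bar{q}$ graphs, we can fix $\varepsilon$ so that all these products have norm at most $\frac{1}{2}\ee^{-(\lambda+\alpha)\Tc}$.
Then take $\gamma_{i}=R^{h(i)+1}$, with $R$ so large that the right-hand side of \eqref{eq-approx} obeys the same bound.
By Part (i) of Lemma \ref{Lemma-window}, the rate $\lambda$ is achieved.
\end{Proof}

So far, the gains have had to serve all signals in $\mathcal{S}$.
A similar criterion applies when one periodic signal is known in advance.
Neighbors are then replaced by the agents that can be reached at a single instant.

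\begin{Theorem}\label{Thm-periodic}
Under Assumption \ref{Ass-commute}, suppose the $M_{i}$ commute with each other, and let $\sigma$ be the periodic repetition of one window.
Then the following are equivalent:
\begin{enumerate}
\item[(a)] for every $\lambda>0$, there exist gains, matrices $L_{i\text{o}}$, and $c>0$ such that \eqref{eq-rate} holds for this $\sigma$;
\item[(b)] for some agent $k$, the agents in $J_{k}:=\bigcup_{s=1}^{q}K_{p_{s}}(k)$ are jointly observable.
\end{enumerate}
\end{Theorem}

\begin{Proof}
Assume (b), and give the agents distinct ranks in order of nondecreasing distance from $k$ in the union graph of the window.
As before, the product in \eqref{eq-admissible} vanishes for $i\ne k$.
For $i=k$, it equals $M_{J_{k}}=\mathbf{0}$ by commutativity.
With $\gamma_{i}=R^{h(i)+1}$ and $R$ large, (a) follows from Lemmas \ref{Lemma-window} and \ref{Lemma-approx}.

Assume (b) fails, and let $i$ have the smallest gain.
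The nonzero subspace $\cU_{J_{i}}$ is invariant under all $M_{j}$, so it contains a common unit eigenvector $v$ of these matrices.
The vectors $E_{j}v$ with $M_{j}v=v$ span a subspace that is invariant under every $S_{p}$.
In this basis, the off-diagonal entries of $-S_{p}$ are nonnegative, so $\ee^{-dS_{p}}$ is entrywise nonnegative.
For each graph $\cG_{p}$ of the window, the $(i,i)$ entry of $\ee^{-dS_{p}}$ is at least $u_{i}^{2}\ge 1/N$, because $\ee^{-dS_{p}}-\Pi_{p}$ is positive semi-definite.
Hence the solution of \eqref{eq-eta} with $\eta(0)=E_{i}v$ satisfies $\|\eta(t)\|\ge N^{-t/\tau}$ at every switching instant.
So \eqref{eq-rate} forces $\lambda\le\alpha+(\ln N)/\tau$, and (a) fails.
\end{Proof}

\begin{Remark}
If all $N$ agents are jointly observable and the network is connected at some instant of the period, then $J_{k}=\mathcal{V}$ and (b) holds.
This is the situation covered by Theorem 5 of \cite{Koo26}.
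Theorems \ref{Thm-main} to \ref{Thm-periodic} require no such instant, no fast switching, and no bound on the instability of the plant.
Unlike that result, they rely on the links being undirected.
\end{Remark}

\begin{Remark}
The bounds \eqref{eq-lower} and \eqref{eq-ceiling} concern the observer \eqref{eq-observer}, in which an agent applies one constant gain to all of its neighbors.
They do not apply to schemes that select among neighbors, such as those of \cite{MitraSundaram18} and \cite{Mitra20}.
When $(\ell-1)\Tc\lambda$ is large, \eqref{eq-lower} shows that no tuning of \eqref{eq-observer} can avoid very large gains, which is a reason to use such schemes instead.
\end{Remark}

\section{A numerical example}
Consider the three-inertia system used by \cite{LiuHuang22}.
Its angles obey
\begin{equation*}
\begin{bmatrix}\ddot{\phi}\\ \ddot{\theta}\\ \ddot{\psi}\end{bmatrix}
=-10\begin{bmatrix}2&-1&0\\-1&2&-1\\0&-1&2\end{bmatrix}
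\begin{bmatrix}\phi\\ \theta\\ \psi\end{bmatrix}
\end{equation*}
and the measurements are $y_{1}=\phi+\psi$, $y_{2}=\theta$, and $y_{3}=\psi-\phi$.
There are three distinct frequencies, with mode shapes $(1,\pm\sqrt{2},1)$ and $(1,0,-1)$.
Agents $1$ and $2$ observe only the first two modes, and agent $3$ observes only the third.
In normalizing coordinates, $\alpha=0$ and $\cU_{1}=\cU_{2}=\cU_{3}^{\perp}$.

Let $\cG$ be the path $1,2,3$ with unit weights, and let $\tau=1$ and $\Tc=3$.
The only blind set with more than one agent is $\{1,2\}$, and the hubs are agents $2$ and $3$.
By Lemma \ref{Lemma-explicit} and Remark \ref{Remark-simple}, a ranking is admissible if and only if $h(1)>h(2)$.
So $\ell=2$, and guaranteeing a large rate $\lambda$ over $\mathcal{S}$ takes a gain ratio of order $\ee^{6\lambda}$.

To see the effect on one signal, let the link $\{1,2\}$ be active for one time unit and the link $\{2,3\}$ for the next two, periodically.
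Over one period, with $\xi=0$ and the factor $\ee^{At}$ removed, $\zeta_{3}$ is multiplied by $\ee^{-2\gamma_{3}}$ and the pair $(\zeta_{1},\zeta_{2})$ by
\begin{equation*}
\Phi=\frac{1}{\gamma_{1}+\gamma_{2}}
\begin{bmatrix}1&0\\0&\ee^{-2\gamma_{2}}\end{bmatrix}
\begin{bmatrix}\gamma_{2}+\gamma_{1}\kappa&\ \gamma_{1}(1-\kappa)\\ \gamma_{2}(1-\kappa)&\ \gamma_{1}+\gamma_{2}\kappa\end{bmatrix}
\end{equation*}
where $\kappa=\ee^{-(\gamma_{1}+\gamma_{2})}$.
With sufficiently fast injection, the decay exponent for this signal is therefore $\min\{-\frac{1}{3}\ln\rho,\frac{2}{3}\gamma_{3}\}$, where $\rho$ is the spectral radius of $\Phi$.
Since $\Phi$ is nonnegative, $\rho\ge\gamma_{2}/(\gamma_{1}+\gamma_{2})$.
Identical gains thus never give more than $\frac{1}{3}\ln 2$.
Table \ref{Table} lists values computed from this formula.
Lowering two of the three gains from $2000$ to $5$ makes the observer more than eight times faster, whereas the opposite ordering nearly stops it.

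\begin{table}[h]
\centering
\caption{Decay exponent for the periodic signal.}\label{Table}
\begin{tabular}{cccc}
\hline
$\gamma_{1}$ & $\gamma_{2}$ & $\gamma_{3}$ & exponent\\
\hline
1 & 1 & 1 & 0.162\\
2000 & 2000 & 2000 & 0.231\\
2000 & 5 & 5 & 1.992\\
5 & 2000 & 2000 & 0.001\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}
We have determined when distinct coupling gains make the rate of a Luenberger-type distributed observer assignable over jointly connected undirected networks.
Under Assumptions \ref{Ass-commute} and \ref{Ass-window}, the depth decides whether every rate can be achieved, how many gain values are needed, and how fast the gains must grow with the rate.
For diagonalizable plants with one backbone and free design coordinates, every rate can be achieved exactly when there is a hub.
The arguments use the symmetry of the links and of the weighting matrices.
It would be interesting to know what replaces the depth for directed networks and for general matrix gains.

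\section*{Appendix A: Notation on graph}
All graphs are undirected and have no loops.
A spanning subgraph of $\cG$ has node set $\mathcal{V}$ and some of the links of $\cG$, with the same weights.
The union of spanning subgraphs has all of their links.
The set of neighbors of $i$ in a graph $\cB$ is $\cN_{i}(\cB)$, and distances count links.
The spanning subgraph $\cG[K]$ keeps the links with both ends in $K$, and $\cG^{-i}$ keeps the links that do not meet $i$.
A nonempty set $K$ is connected in $\cG$ if it is a component of $\cG[K]$.

For such a $K$, the Laplacian $\mathcal{L}_{K}\in\RR^{K\times K}$ has off-diagonal entries $-a_{ij}$ and zero row sums.
It is positive semi-definite, and its kernel consists of the constant vectors.
Hence, if $K$ has two or more nodes, deleting the row and the column of any one node leaves a positive definite matrix.

A vertex ranking of a graph is a labeling of its nodes by integers such that the largest label in each connected set occurs only once in that set \citep{Bodlaender98}.
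Reversing the order of the labels gives the convention of this paper.
The least number of labels is the tree-depth of the graph \citep{Nesetril06}.
It is $\lceil\log_{2}(m+1)\rceil$ for a path with $m$ nodes and $m$ for a complete graph with $m$ nodes.

\section*{Appendix B: Proof of Lemma \ref{Lemma-separation}}
Let $\delta=\ee^{-(\lambda-\alpha)\Tc}$.
By Part (ii) of Lemma \ref{Lemma-window}, $\|\Psi\|\le\delta$ for every window of length $\Tc$.

First, hold $\cG_{p}=\cG$ for time $\Tc$.
For a unit vector $v\in\cU_{k}$,
\begin{equation*}
(E_{k}v)^{T}S_{p}E_{k}v=\gamma_{k}\sum_{j=1}^{N}a_{kj}\le\bar{a}\gamma_{\min}.
\end{equation*}
So $S_{p}$ has an eigenvalue that is at most $\bar{a}\gamma_{\min}$, and $\delta\ge\ee^{-\bar{a}\gamma_{\min}\Tc}$.
This proves $\gamma_{\min}\ge(\lambda-\alpha)/\bar{a}$.

Next, let $\nu>0$ be a common lower bound on the eigenvalues of the matrices obtained from $\mathcal{L}_{K}$ by deleting the row and the column of one node, where $K$ ranges over the connected sets with two or more nodes.
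Choose $g_{0}\ge 1$ such that
\begin{equation}\label{eq-g0}
\ee^{-\nu\tau g}\le\frac{1}{2N\sqrt{g}},\qquad\forall\,g\ge g_{0}.
\end{equation}
Put $\lambda_{1}=\alpha+\bar{a}g_{0}$.
For $\lambda\ge\lambda_{1}$, all gains are then at least $g_{0}$.

Let $K$ be a blind set with two or more agents.
Let $i$ have the smallest gain in $K$, and let $j$ have the smallest gain in $K\setminus\{i\}$.
These two agents need not be adjacent.
Hold the graphs
\begin{equation*}
\cG^{-i},\qquad\cG_{p}=\cG[K],\qquad\cG^{-j}
\end{equation*}
for times $\tau$, $d=\Tc-2\tau$, and $\tau$, respectively.
By Assumption \ref{Ass-window}, $d\ge\tau$.
Every link of $\cG$ avoids $i$, avoids $j$, or joins $i$ to $j$, so the union of the three graphs is $\cG$.
They therefore form a window of length $\Tc$.

Take a unit vector $v\in\cU_{K}$.
The first factor of $\Psi$ fixes $E_{i}v$, and the last factor is symmetric and fixes $E_{j}v$.
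The orthonormal vectors $E_{l}v$, $l\in K$, span a subspace invariant under $S_{p}$, on which $S_{p}$ has the matrix $B=\Gamma_{K}^{1/2}\mathcal{L}_{K}\Gamma_{K}^{1/2}$, where $\Gamma_{K}=\text{diag}\{\gamma_{l}:l\in K\}$.
Consequently,
\begin{equation}\label{eq-entry}
\delta\ge(E_{j}v)^{T}\Psi E_{i}v=(\ee^{-dB})_{ji}.
\end{equation}

The kernel of $B$ is spanned by the vector $u$ in \eqref{eq-u}.
Deleting row and column $i$ from $B$ leaves a matrix whose eigenvalues are at least $\nu\gamma_{j}$, because all the remaining gains are at least $\gamma_{j}$.
By Cauchy's interlacing theorem, the positive eigenvalues of $B$ are also at least $\nu\gamma_{j}$.
Hence $\|\ee^{-dB}-uu^{T}\|\le\ee^{-\nu\tau\gamma_{j}}$.
Since $\sum_{l\in K}\gamma_{l}^{-1}\le N/\gamma_{i}$, we also have $u_{i}u_{j}\ge N^{-1}\sqrt{\gamma_{i}/\gamma_{j}}$.
Using these two bounds in \eqref{eq-entry}, together with \eqref{eq-g0} and $\gamma_{i}\ge 1$, gives
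\begin{equation*}
\delta\ge\frac{1}{N}\sqrt{\frac{\gamma_{i}}{\gamma_{j}}}-\frac{1}{2N\sqrt{\gamma_{j}}}
\ge\frac{1}{2N}\sqrt{\frac{\gamma_{i}}{\gamma_{j}}}.
\end{equation*}
Thus $\gamma_{j}/\gamma_{i}\ge(2N\delta)^{-2}=R_{-}$, as claimed. \hfill $\Box$

\end{document}
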